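# Small solution hulls and square reductions of strongly solvable interval linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strongly solvable interval linear system with $k$ equations and any number of inequalities and of free or non-negative variables. It is known that the convex hull of $2^k$ points contains a solution of every realization. We determine how many points are needed after the radii in the equations are multiplied by $\delta\in[1/k,1]$. In the worst case the answer is $e^{\Theta(\delta k)}$, up to a factor polynomial in $k$. The dual statement is a Helly-type theorem for weak solvability. We also show that for $\delta=1/(2k)$ the solutions can be taken from a $k$-dimensional affine subspace, found by one linear program of polynomial size. For $\delta>1/k$ such a subspace need not exist. This gives a sufficient condition for strong solvability that loses a factor of at most $2k$ in the radii. Unless P = NP, no polynomial-time condition loses only $k^{1-\varepsilon}$.

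**Keywords:** *Interval linear system, strong solvability, weak solvability, plank theorem.*

## 1 Introduction

An interval linear system is strongly solvable if every choice of coefficients from the intervals gives a solvable system. If there are only inequalities, a single point then solves all realizations [13]. Equations force the solution to move with the data. Extending results of Rohn [12], Hladík [7] proved that a mixed system with $k$ equations is strongly solvable if and only if $2^k$ real systems are solvable. The convex hull of their solutions then contains a solution of every realization.

Deciding strong solvability is coNP-complete [9], so Hladík also proposed a cheap test [7, Section 2.4], later used in [8]. It adds artificial equations until the system is square, as is also done in verified optimization [10]. In other words, it looks for all solutions in one $k$-dimensional affine subspace. Its quality was illustrated on an example, by comparing the largest radius accepted by the test with the true one. No general guarantee was given.

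In this paper we determine what such a simplification costs, over the whole range between a $k$-dimensional subspace and $2^k$ points. Let $N(k,\delta)$ be the least number with the following property. Every strongly solvable system with $k$ equations has at most $N(k,\delta)$ points whose convex hull contains a solution of every realization that remains after the radii in the equations are multiplied by $\delta$. Our main result (Theorems 2 and 3) is

$$2^{\delta k/16-1}\ \le\ N(k,\delta)\ \le\ 51\,k^4e^{80\delta k}\qquad(1/k\le\delta\le1).$$

The bounds do not depend on the number of variables, the number of inequalities or the scaling of the data. In particular, polynomially many points suffice exactly when $\delta=O((\log k)/k)$. We then prove that the best reduction to a square system loses, in the worst case, a factor between $k$ and $2k$. A linear program achieves the factor $2k$.

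The closest earlier results that I know concern two special cases.

* For regularity of square interval matrices, Rump [14] proved that the spectral radius test loses a factor of at most $(3+2\sqrt2)k$. Zhang [15] recently sharpened this by means of Ball's plank theorem [1], and we use the same tool in Section 2.5.
* If only the right-hand side is uncertain, the question is one of approximating a fixed convex body by a polytope with few vertices; see [3, 4, 11].

With an uncertain matrix, each point carries its own error box. The shapes of these boxes are unrelated, so no single norm measures the errors. Lemma 2 overcomes this difficulty.

We use the notation of [7]. An interval matrix $\boldsymbol A=[\underline A,\overline A]$ has center $A_c$ and radius $A_\Delta$. We write $T_s$ for the diagonal matrix with diagonal $s$, and $e$ for the vector of ones. Inequalities, absolute values and signs of vectors are taken entrywise, with $\operatorname{sgn}(0)=1$.

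## 2 Solutions of a strongly solvable system

Consider the interval system

$$\boldsymbol Ax+\boldsymbol By=\boldsymbol b,\quad \boldsymbol Cx+\boldsymbol Dy\le\boldsymbol d,\quad x\ge0\tag{1}$$

with $k\ge1$ equations and variables $x\in\mathbb R^m$, $y\in\mathbb R^n$. For $\delta>0$, a *$\delta$-realization* is a real system of the same form with

$$|A-A_c|\le\delta A_\Delta,\quad |B-B_c|\le\delta B_\Delta,\quad |b-b_c|\le\delta b_\Delta$$

and with arbitrary $C\in\boldsymbol C$, $D\in\boldsymbol D$, $d\in\boldsymbol d$. We call (1) *$\delta$-solvable* if all its $\delta$-realizations are solvable. Thus $1$-solvable means strongly solvable. The radii in the inequalities are never shrunk, which only strengthens the positive results.

### 2.1 Residuals

A vector $z=(x,y^1,y^2)$ represents the point $(x,y^1-y^2)$. Put

$$\begin{aligned}
X&=\{z\ge0;\ \overline Cx+\overline Dy^1-\underline Dy^2\le\underline d\},\\
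r(z)&=A_cx+B_c(y^1-y^2)-b_c,\\
w(z)&=A_\Delta x+B_\Delta(y^1+y^2)+b_\Delta .
\end{aligned}$$

After replacing $s$ by $-s$, Theorem 4 of [7] reads as follows. *The system (1) is strongly solvable if and only if for each $s\in\{\pm1\}^k$ there is $z_s$ with*

$$z_s\in X,\qquad r(z_s)=T_s\,w(z_s).\tag{2}$$

The next lemma isolates the separation argument of [7, Theorem 5].

**Lemma 1.** *Let $Z\subseteq X$ be finite. Suppose that for each $p\in\mathbb R^k$ some $z\in Z$ satisfies $p^Tr(z)\ge\delta|p|^Tw(z)$. Then every $\delta$-realization has a solution in the convex hull of the points represented by $Z$.*

*Proof.* Fix a $\delta$-realization and let $\tilde r(z)=Ax+B(y^1-y^2)-b$. On $X$ we have $|\tilde r(z)-r(z)|\le\delta w(z)$. Hence $\max_{z\in Z}p^T\tilde r(z)\ge0$ for each $p$, and so $0\in\operatorname{conv}\tilde r(Z)$. The corresponding convex combination of $Z$ solves the equations. It lies in $X$, so it also satisfies the inequalities. □

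### 2.2 Few points suffice

By (2), the residuals $r(z_s)$ lie one in each orthant, and we know nothing about the magnitudes of their entries. The following geometric theorem selects a small number of them.

**Theorem 1.** *For each $s\in\{\pm1\}^k$ let $r_s\in\mathbb R^k$ satisfy $T_sr_s\ge0$, and let $1/k\le\delta\le1$. There is a set $S\subseteq\{\pm1\}^k$ with $|S|\le51k^4\exp(80\delta k)$ such that for each $p\in\mathbb R^k$ some $s\in S$ satisfies*

$$p^Tr_s\ge\delta\,|p|^T|r_s|.\tag{3}$$

Choosing $S$ uniformly at random does not work. If the positive entries of all $r_s$ equal $1$ and the negative ones equal $-k$, then only $s=e$ satisfies (3) for $p=e$. We instead choose an orthant in which every vector serves many $p$.

**Lemma 2.** *Let $0<\delta\le1/5$, and let $P\subset\mathbb R^k$ be a non-empty finite set of vectors without zero entries. There is $s\in\{\pm1\}^k$ such that every $r\ne0$ with $T_sr\ge0$ satisfies*

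$$\big|\{p\in P;\ p^Tr>\delta|p|^T|r|\}\big|\ \ge\ \frac{\delta\exp(-80\delta k)}{24k}\,|P|.$$

The proof maximizes one function over the signs and the scales of the coordinates simultaneously. Testing a maximum by a sign change goes back to Bang [2]. The logarithmic term below resembles the scaling of Forster [6].

*Proof.* Put $\tau=5\delta\le1$ and $R=\exp(8\tau k)$. For $h\in\mathbb R^k$ without zero entries and for $p\in P$ define

$$u_i=\frac{k\,h_ip_i}{|h|^T|p|},\qquad \psi(v)=v+\frac{12|v|}{1+|v|},\qquad W=\exp\Big(\tau\sum_{i=1}^k\psi(u_i)\Big).$$

We have $\sum_i|u_i|=k$, so concavity gives $\sum_i|u_i|/(1+|u_i|)\le k/2$. Hence $-k\le\sum_i\psi(u_i)\le7k$.

Let $\mathbb E$ denote the average over $p\in P$, and let $\mathbb E'[\,\cdot\,]=\mathbb E[W\,\cdot\,]/\mathbb EW$. The density of $\mathbb E'$ with respect to $\mathbb E$ satisfies

$$1/R\le W/\mathbb EW\le R.\tag{4}$$

Consider

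$$\Phi(h)=\log\mathbb EW+\frac\tau R\,\mathbb E\sum_{i=1}^k\log|u_i|.$$

This function is smooth and invariant under multiplication of $h$ by positive numbers. On the sphere $\|h\|_1=1$ it tends to $-\infty$ as $\min_i|h_i|\to0$. It therefore attains its maximum. Fix a maximizer $h$, put $s=\operatorname{sgn}(h)$, and fix an index $i$.

*Changing the magnitude of $h_i$.* Differentiate with respect to $\log|h_i|$. The derivative of $u_i$ is $u_i(1-|u_i|/k)$, and that of $u_j$, $j\ne i$, is $-u_j|u_i|/k$. Moreover,

$$v\psi'(v)=v+\frac{12|v|}{(1+|v|)^2},\qquad\text{so that}\qquad M:=\frac1k\sum_{j=1}^ku_j\psi'(u_j)\le1+3=4.$$

The derivative of $\Phi$ vanishes, that is,

$$\mathbb E'\Big[u_i+\frac{12|u_i|}{(1+|u_i|)^2}-M|u_i|\Big]+\frac{1-\mathbb E|u_i|}{R}=0.$$

Now use $u_i\ge-|u_i|$ and $M\le4$. By (4) we also have $\mathbb E|u_i|/R\le\mathbb E'|u_i|$. We obtain

$$12\,\mathbb E'\frac{|u_i|}{(1+|u_i|)^2}+\frac1R\le6\,\mathbb E'|u_i|.$$

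Since $1-(1+t)^{-2}\le2t/(1+t)$ for $t\ge0$, this yields

$$\mathbb E'|u_i|\ge\frac1{6R},\qquad \mathbb E'\frac{u_i^2}{1+|u_i|}\ge\frac14\,\mathbb E'|u_i|.\tag{5}$$

*Changing the sign of $h_i$.* This multiplies $W$ by $\exp(-2\tau u_i)$ and leaves the second term of $\Phi$ unchanged. By maximality, $\mathbb E'\exp(-2\tau u_i)\le1$. For all real $v$ we have

$$\exp(-v)\ge1-v+\frac{v^2}{2+|v|}.$$

For $v\le0$ this follows from the Taylor series. For $v\ge0$ the right-hand side equals $(2-v)/(2+v)$, and the inequality is $\tanh(v/2)\le v/2$. Taking $v=2\tau u_i$ and using $\tau\le1$ and (5), we get

$$\mathbb E'u_i\ \ge\ \tau\,\mathbb E'\frac{u_i^2}{1+\tau|u_i|}\ \ge\ \frac\tau4\,\mathbb E'|u_i|.$$

Since $\tau=5\delta$, it follows that for every $i$

$$\mathbb E'\big[u_i-\delta|u_i|\big]\ \ge\ \frac\delta4\,\mathbb E'|u_i|\ \ge\ \frac\delta{24R}.\tag{6}$$

*Passing to an arbitrary vector of the orthant.* Let $r\ne0$ and $T_sr\ge0$. Up to a positive factor, $r=T_\alpha h$ with $\alpha\ge0$ and $e^T\alpha=1$. The quantity

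$$V=\sum_{i=1}^k\alpha_i\big(u_i-\delta|u_i|\big)$$

is a positive multiple of $p^Tr-\delta|p|^T|r|$. We have $V\le k$, and $\mathbb E'V\ge\delta/(24R)$ by (6). So the set where $V>0$ has $\mathbb E'$-weight at least $\delta/(24kR)$. By (4) it contains at least the fraction $\delta/(24kR^2)$ of $P$. Finally, $R^2=\exp(80\delta k)$. □

*Proof of Theorem 1.* If $\delta>1/5$, the bound exceeds $2^k$ and we take all sign vectors. If some $r_s=0$, we take $S=\{s\}$. So assume that neither case occurs.

On each open orthant, the functions $p\mapsto p^Tr_s-\delta|p|^T|r_s|$ are $2^k$ non-zero linear forms. Their zero sets cut the orthant into at most $(2^k+1)^k$ open cells. Altogether there are at most $2^k(2^k+1)^k\le8^{k^2}$ cells. Let $P$ contain one point of each cell.

Apply Lemma 2 to $P$ and add the resulting $s$ to $S$. Delete from $P$ the points with $p^Tr_s>\delta|p|^T|r_s|$, and repeat. Each step deletes at least the fraction $\eta=\delta\exp(-80\delta k)/(24k)$ of the remaining points. So $P$ is empty after at most

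$$1+\frac{k^2\log8}{\eta}\ \le\ 51k^4\exp(80\delta k)$$

steps. At that moment, on each cell (3) holds for some $s\in S$. The cells are dense in $\mathbb R^k$ and (3) is a closed condition, so the claim holds for all $p$. □

**Theorem 2.** *Let (1) be strongly solvable, let $1/k\le\delta\le1$, and let $z_s$, $s\in\{\pm1\}^k$, be any solutions of (2). One can select at most $51k^4\exp(80\delta k)$ of the points they represent so that every $\delta$-realization has a solution in the convex hull of the selected points.*

*Proof.* The vectors $r_s=r(z_s)$ satisfy $T_sr_s=|r_s|=w(z_s)$. Apply Theorem 1 and Lemma 1. □

### 2.3 A matching lower bound

The order $\delta k$ of the exponent cannot be improved. This remains true if the points may be arbitrary and the convex hull is replaced by the linear span.

**Theorem 3.** *For every $k\ge1$ and $0<\delta\le1$ there is a strongly solvable system $\boldsymbol Ax=b$, $x\ge0$, with $k$ equations that has the following property. Every set containing a solution of each $\delta$-realization contains at least $2^{\delta k/16-1}$ linearly independent vectors.*

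*Proof.* Put $L=\lceil6/\delta\rceil$ and $q=\lfloor(k-1)/(L+1)\rfloor$. Since $L+1\le8/\delta$, we have $q\ge\delta k/8-1$. It suffices to find $2^{q/2}$ independent solutions. For $q=0$ the system $x=e$ will do, so let $q\ge1$.

Take non-negative variables $\lambda_\sigma$, $\sigma\in\{\pm1\}^q$, and $x_{j,t}$ for $1\le j\le q$, $1\le t\le L$. Impose $\sum_\sigma\lambda_\sigma=1$ and, for each $j$,

$$x_{j,1}=\sum_{\sigma_j=1}\lambda_\sigma,\qquad x_{j,t+1}=[0,2]\,x_{j,t}\ \ (t<L),\qquad \sum_{\sigma_j=-1}\lambda_\sigma=[0,2]\,x_{j,L}.$$

These are $1+q(L+1)\le k$ equations. We reach exactly $k$ by setting new variables equal to zero. As in the examples of Rump [14], small relative errors accumulate along a chain.

In a realization, let $\gamma_j\ge0$ be the product of the $L$ coefficients of the $j$th chain. The system asks for a probability distribution $\lambda$ on $\{\pm1\}^q$ with

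$$\lambda(\sigma_j=-1)=\gamma_j\,\lambda(\sigma_j=1),\qquad j=1,\dots,q.$$

A product distribution satisfies this, so the system is strongly solvable.

In $\delta$-realizations, each $\gamma_j$ ranges independently over

$$\big[(1-\delta)^L,(1+\delta)^L\big]\supseteq\big[2^{-\delta L},2^{\delta L}\big].\tag{7}$$

This interval contains $1/64$ and $64$. So for each $c\in\{\pm1\}^q$ there is a $\delta$-realization all of whose solutions satisfy $\lambda(\sigma_j\ne c_j)=1/65$ for every $j$. Let $\lambda^c$ be the $\lambda$-part of such a solution in the given set. Under $\lambda^c$, the expected Hamming distance from $c$ is $q/65$. By Markov's inequality, the ball $U_c$ with center $c$ and radius $q/20$ has $\lambda^c(U_c)\ge45/65>1/2$.

A Hamming ball of radius $q/10$ has at most $2^{q/2}$ elements, because the binary entropy of $1/10$ is less than $1/2$. A greedy choice therefore gives at least $2^{q/2}$ vectors $c$ with mutual distances greater than $q/10$. Their balls $U_c$ are disjoint. Hence the matrix $(\lambda^c(U_{c'}))_{c,c'}$ is strictly diagonally dominant, and these $\lambda^c$ are linearly independent. □

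### 2.4 Weak solvability

A system is weakly solvable if at least one of its realizations is solvable. The weak solutions of an interval inequality need not form a convex set, so Helly's theorem does not apply. Theorems 2 and 3 provide a substitute.

**Corollary 1.** *Let $\boldsymbol Dy\le\boldsymbol d$ have $k$ free variables, and let $1/k\le\delta\le1$. Suppose that every subsystem of at most $51(k+1)k^4\exp(80\delta k)$ inequalities is weakly solvable after $D_\Delta$ is replaced by $\delta D_\Delta$. Then $\boldsymbol Dy\le\boldsymbol d$ is weakly solvable. The statement is false for any bound smaller than $2^{\delta k/16-1}$.*

*Proof.* Suppose that the system is not weakly solvable. By the Farkas theorem,

$$\boldsymbol D^Tx=0,\quad \boldsymbol d^Tx\le-1,\quad x\ge0$$

is strongly solvable. Each of its systems (2) has a basic solution, with at most $k+1$ non-zero entries. By Theorem 2, every $\delta$-realization has a solution supported on one fixed set of at most $51(k+1)k^4\exp(80\delta k)$ indices. The corresponding inequalities, with the shrunk radii, are not weakly solvable. This is a contradiction.

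For the last claim, take $-\boldsymbol A^Ty\le0$, $b^Ty\le-1$, with the data of Theorem 3. This system is not weakly solvable. Given fewer than $2^{\delta k/16-1}$ columns of $\boldsymbol A$, Theorem 3 provides a $\delta$-realization with no solution supported on them. The Farkas theorem then gives a weak solution of the corresponding shrunk subsystem. □

### 2.5 Square systems and a sufficient condition

We return to the square systems of [7, Section 2.4]. Instead of choosing the artificial equations heuristically, we relax (2) to inequalities, homogenize, and require the solution to depend affinely on the sign vector. This is in the spirit of the affine decision rules of [5], with the $k$ signs taking the place of the uncertain data.

**The test for $\delta$.** Find affine functions $z(\sigma)$ and $t(\sigma)$ such that for all $\sigma\in\{\pm1\}^k$

$$t(\sigma)\ge1,\qquad \frac{z(\sigma)}{t(\sigma)}\in X,\qquad T_\sigma\,r\Big(\frac{z(\sigma)}{t(\sigma)}\Big)\ge\delta\,w\Big(\frac{z(\sigma)}{t(\sigma)}\Big).\tag{8}$$

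To compute this, multiply the last two conditions by $t(\sigma)$, and split the $i$th row of the last one into the cases $\sigma_i=\pm1$. Each constraint then has the form $c_0+c^T\sigma\ge0$ for all choices of the remaining signs. Here $c_0$ and $c$ depend affinely on the unknown coefficients. Such a constraint is equivalent to $c_0\ge\|c\|_1$. Thus (8) is a linear feasibility problem of polynomial size.

We need the following case of Ball's plank theorem [1]. *Let $\varphi_1,\dots,\varphi_k$ be linear functionals on a finite-dimensional real normed space, and let $\mu_1,\dots,\mu_k\in\mathbb R$. Then there is $\beta$ in the closed unit ball with $|\varphi_i(\beta)-\mu_i|\ge\|\varphi_i\|/k$ for all $i$.*

**Theorem 4.** *If (8) is feasible, then (1) is $\delta$-solvable. Moreover, a solution of (8) determines an affine subspace of dimension at most $k$ that contains a solution of every $\delta$-realization. Conversely, if (1) is $2k\delta$-solvable, then (8) is feasible.*

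*Proof.* Suppose that (8) holds. Lemma 1 applies to the points $z(\sigma)/t(\sigma)$: for a given $p$, take $\sigma=\operatorname{sgn}(p)$. The vectors $(z(\sigma),t(\sigma))$ span a linear space of dimension at most $k+1$. Hence these points lie in an affine subspace of dimension at most $k$.

For the converse, rescale the radii so that $2k\delta=1$. Let $z_s$ satisfy (2), and put $r_s=r(z_s)$. We claim that there are $\alpha_s\in\mathbb R$ and $\beta_s\in\mathbb R^k$ with

$$\sum_s\alpha_s=1,\qquad\|\beta_s\|_1\le\alpha_s,\tag{9}$$

such that

$$\sum_s\alpha_sr_s=0,\qquad\sum_sr_s\beta_s^T-T_\rho=0,\qquad\text{where }\ \rho=\frac1k\sum_s\alpha_s|r_s|.\tag{10}$$

The two left-hand sides in (10) form a linear map on the compact convex set (9). Suppose that its image misses the origin. Strict separation gives $p^0\in\mathbb R^k$ and $Q\in\mathbb R^{k\times k}$ whose pairing with the image is negative. Taking $\alpha_s=1$ and $\beta_s=\beta$ for a single $s$, we get

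$$(p^0+Q\beta)^Tr_s<\frac1k\sum_{i=1}^kQ_{ii}\,|r_s|_i\qquad\text{for all } s \text{ and all }\|\beta\|_1\le1.$$

By Ball's theorem for the norm $\|\cdot\|_1$, some such $\beta$ satisfies $|p^0+Q\beta|_i\ge|Q_{ii}|/k$ for all $i$. For $s=\operatorname{sgn}(p^0+Q\beta)$ the left-hand side equals $|p^0+Q\beta|^T|r_s|$, a contradiction. This proves the claim.

For $\xi\in[-1,1]^k$ put $\lambda_s(\xi)=\alpha_s+\beta_s^T\xi\ge0$, and define

$$F(\xi)=\sum_s\lambda_s(\xi)\,r_s=T_\rho\xi,\qquad G(\xi)=\sum_s\lambda_s(\xi)\,|r_s|.$$

The function $G$ is affine, $G(0)=k\rho$, and $G\ge|F|$. So for each sign vector $\sigma$,

$$G(\sigma)=2k\rho-G(-\sigma)\le(2k-1)\rho.$$

With $\theta=k/(k+1)$ we obtain

$$G(\theta\sigma)\le\big(k+\theta(k-1)\big)\rho=2k\theta\rho=2k\,T_\sigma F(\theta\sigma).\tag{11}$$

Define

$$z(\sigma)=(k+1)\sum_s\lambda_s(\theta\sigma)\,z_s,\qquad t(\sigma)=(k+1)\sum_s\lambda_s(\theta\sigma).$$

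Then $t(\sigma)\ge(k+1)(1-\theta)=1$. The point $z(\sigma)/t(\sigma)$ is a convex combination of the $z_s$, so it lies in $X$. Since $r$ and $w$ are affine and $w(z_s)=|r_s|$, inequality (11) is the last condition in (8). □

If $m+n\ge k$, the subspace of Theorem 4 lies in one described by $m+n-k$ real equations. Appending them to (1) gives a $\delta$-solvable system with as many equations as variables. The following example shows that no other choice of artificial equations improves the worst-case guarantee by more than a factor of two.

**Example 1.** The system

$$\sum_{s\in\{\pm1\}^k}x_s\,s=[-e,e],\qquad e^Tx\le1,\qquad x\ge0$$

has $k$ equations and is strongly solvable. Suppose that an affine subspace of dimension at most $k$ contains a solution for each $b\in[-\delta e,\delta e]$. The map $x\mapsto\sum_sx_ss$ is then a bijection from this subspace onto $\mathbb R^k$. So the solutions have the form $x_s=\alpha_s+\beta_s^Tb$, with $\sum_ss\beta_s^T=I$.

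Non-negativity gives $\delta\|\beta_s\|_1\le\alpha_s$, and the case $b=0$ gives $\sum_s\alpha_s\le1$. Taking the trace, we get

$$k=\sum_ss^T\beta_s\le\sum_s\|\beta_s\|_1\le1/\delta.$$

Thus every reduction of this system to a square one loses a factor of at least $k$.

The chains from Theorem 3 show that tests of a different kind cannot do much better.

**Theorem 5.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm, given a rational system (1) and a rational $\delta$, accepts only $\delta$-solvable systems and accepts all $k^{1-\varepsilon}\delta$-solvable ones.*

*Proof.* Take a CNF formula in $q\ge3$ variables with three distinct variables in each clause. Let $H$ be its signed clause–variable matrix, so that $\sigma\in\{\pm1\}^q$ satisfies the formula if and only if $H\sigma\ge-e$. Put

$$K=\{p\in[-1,1]^q;\ Hp\ge-e\}.$$

Fix an integer $c\ge3/\varepsilon$, and let $L=q^c$ and $\delta=q/L$. Consider the system in non-negative variables

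$$\begin{gathered}
x_{j,t+1}=[0,2]\,x_{j,t}\quad(0\le t<L),\qquad x_{j,0}+x_{j,L}=1,\\
(v^+-v^--H^Tv)_j=x_{j,0}-x_{j,L}\qquad(j=1,\dots,q),\\
e^Tv^++e^Tv^-+e^Tv\le q-2.
\end{gathered}$$

It has $k=q(L+2)\le q^{c+2}$ equations, so $k^{1-\varepsilon}\delta\le1$. Let $\gamma_j$ be the product of the coefficients of the $j$th chain, and put $g_j=(1-\gamma_j)/(1+\gamma_j)\in[-1,1]$. By linear programming duality, a realization is solvable if and only if $\max_{p\in K}g^Tp\le q-2$.

Suppose that the formula is unsatisfiable, and let $p\in K$. The assignment $\operatorname{sgn}(p)$ violates some clause, and the three corresponding values $|p_j|$ sum to at most $1$. Hence $\|p\|_1\le q-2$. The system is therefore $1$-solvable and must be accepted.

Suppose that $\sigma$ satisfies the formula. By (7), there is a $\delta$-realization with $\gamma_j=q^{-\sigma_j}$ for all $j$. Then $\sigma\in K$ and $g^T\sigma=q(q-1)/(q+1)>q-2$. The system is not $\delta$-solvable and must be rejected. □

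## 3 Application to interval linear programming

Consider the problem of minimizing $\boldsymbol a^Tx+\boldsymbol c^Ty$ subject to (1). Let $\overline f(\delta)$ be the supremum of the optimal values over all $\delta$-realizations and all $a\in\boldsymbol a$, $c\in\boldsymbol c$. An infeasible problem has the value $\infty$. The algorithm of [7, Section 3] computes $\overline f(1)$ by solving a number of linear programs that is exponential in $k$.

For real $\gamma$, we have $\overline f(\delta)\le\gamma$ if and only if (1) together with the inequality $\boldsymbol a^Tx+\boldsymbol c^Ty\le\gamma$ is $\delta$-solvable. This extended system still has $k$ equations. Let $\varphi(\delta)$ be the infimum of those $\gamma$ for which it passes the test (8). The test is monotone in $\gamma$, so $\varphi(\delta)$ can be approximated by bisection. Theorems 2 and 4 applied to the extended system give the following.

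**Corollary 2.** *For every $\delta>0$,*

$$\overline f(\delta)\le\varphi(\delta)\le\overline f(2k\delta).$$

*If $\overline f(1)$ is finite and $1/k\le\delta\le1$, then there are at most $51k^4\exp(80\delta k)$ points with the following property. For every $\delta$-realization and all $a\in\boldsymbol a$, $c\in\boldsymbol c$, their convex hull contains a feasible solution with objective value at most $\overline f(1)$.*

## Conclusion

Multiplying the radii in the $k$ equations by $\delta$ reduces the number of points needed to span solutions of all realizations from $2^k$ to $e^{\Theta(\delta k)}$, up to a polynomial factor. The same quantity governs a Helly-type theorem for weak solvability. Reduction to a square system is always possible at a loss of $2k$, and it sometimes requires a loss of $k$.

Two questions remain. Our selection of the points is not efficient, so Theorem 2 does not by itself give an algorithm running in time $e^{O(\delta k)}$ times a polynomial. We also have not determined the exact worst-case loss of a square reduction within the range $[k,2k]$.

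## References

[1] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.

[2] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

[3] I. Bárány, M. Katchalski, and J. Pach. Quantitative Helly-type theorems. *Proc. Amer. Math. Soc.*, 86:109–114, 1982.

[4] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014(16):4341–4356, 2014.

[5] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Math. Program.*, 99:351–376, 2004.

[6] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65:612–625, 2002.

[7] M. Hladík. Weak and strong solvability of interval linear systems of equations and inequalities. *Linear Algebra Appl.*, 438(11):4156–4165, 2013.

[8] M. Hladík. Robust optimal solutions in interval linear programming with forall-exists quantifiers. arXiv:1403.7427, 2014.

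[9] J. Horáček, M. Hladík, and M. Černý. Interval linear algebra and computational complexity. arXiv:1602.00349, 2016.

[10] R. B. Kearfott. On proving existence of feasible points in equality constrained optimization problems. *Math. Program.*, 83:89–100, 1998.

[11] M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.*, 61:686–693, 2019.

[12] J. Rohn. Solvability of systems of interval linear equations and inequalities. In M. Fiedler et al., *Linear optimization problems with inexact data*, chapter 2, pages 35–77. Springer, New York, 2006.

[13] J. Rohn and J. Kreslová. Linear interval inequalities. *Linear Multilinear Algebra*, 38(1-2):79–82, 1994.

[14] S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Rev.*, 41(1):102–112, 1999.

[15] T. Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423, 2026.
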